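# Folded Information in Allocation with Costly Verification of Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal allocates a good without transfers among agents with i.i.d. types. Each agent sees only a designed signal of his own type, independently of the others. Chen, Hu and Yang (2022) find that full information is best for the principal when a check, at cost $c$, reveals the signal. We ask what is best when a check reveals the type. She can then gain from *folded* information, which leaves an agent unsure whether he is one particular low type or one particular high type. With one agent, we solve the problem for every prior with a positive density on a bounded interval. With several agents, whenever the full-information mechanism favors an agent, full information is optimal exactly when the interval of types it pools is no longer than $4c$. With two agents and a low reserve value, we find the optimum in closed form. We also compute the least expected number of checks needed to select the best of any number of agents. For two agents it is $3/4$, against $1$ under full information.

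## 1 Introduction

This paper asks how much agents should know about themselves in the allocation problem of Ben-Porath, Dekel and Lipman (2014). A principal has one good and no transfers. Every agent wants the good, and his type is what the principal earns from giving it to him. She can check an agent at cost $c$. Chen, Hu and Yang (2022) let a designer choose the signal through which each agent learns about his type. They assume that a check reveals this signal, and they find that full information is best for the principal.

Once signal and type can differ, a check has a second reading. An investor's due diligence can uncover what the founders did not know, and a referee can judge a proposal better than its author. In such cases a check reveals the type. The two readings agree under full information. Is full information still principal-optimal under the second, and if not, what replaces it?

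Ignorance looks wasteful, since an uninformed agent must sometimes be checked only to be turned down. But suppose the principal is about to toss a coin between two agents, and the first considers two types $\ell<h$ equally likely. She can check him instead, and let him win exactly when his type is $h$. Nobody's odds change, and she gains $(h-\ell)/4-c$. This is impossible with an informed agent, because type $\ell$ would ask for the coin.

We determine what this observation is worth. Throughout, types are i.i.d. with a positive density on a bounded interval, signals are independent across agents, and incentive compatibility is Bayesian.

With a single agent, either full information or a *fold* is principal-optimal (Proposition 2). A fold reveals the highest types, pools a middle interval, and matches the remaining types in nested pairs around that interval. For small checking costs, full information is optimal if more than a quarter of the types lie below the principal's reserve value. It is suboptimal if that share is positive and less than a quarter (Proposition 3).

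With multiple agents, the coin-toss argument is exact. When the full-information mechanism favors an agent, it pools an interval of low types, and full information is optimal if and only if this interval is no longer than $4c$ (Proposition 4). If it is longer, there are two agents and the reserve value is low, it is optimal to tell each agent how far his quantile is from a pivot, but not on which side, with small distances pooled. In that case every optimal design gives the lowest types two-point beliefs (Proposition 5).

Finally, we compute the least expected number of checks with which the best of $I\ge2$ agents can always be selected (Proposition 6). It is below one and does not depend on the prior. If every type is worth at least the reserve value, this solves the design problem to first order in $c$.

After the literature review, Section 2 gives the model and Section 3 recalls the full-information benchmark. Section 4 develops a lower bound on checking and defines folds. Sections 5 and 6 treat one agent and multiple agents. Section 7 lists what remains open. Proofs are collected in Appendix A.

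### Related literature

Three lines of work are relevant: costly verification, control of an informed party's information, and pairwise signals in persuasion.

Costly verification goes back to Townsend (1979). We take from Ben-Porath, Dekel and Lipman (2014) the benchmark and the idea of summarizing incentives by a floor on each agent's winning probability. The closest paper is Chen, Hu and Yang (2022), whose Propositions 6 and 10 give the optimality of full information when signals are checked. Their problem depends only on the distribution of posterior means, whereas ours depends on entire posteriors. Khalfan (2023) lets the principal inspect the true value of an agent whose signal is noisy, but takes that signal as given. Kattwinkel and Knoepfle (2023) give the principal a private signal, while the agent knows his type. With uninformative signals, our model is the search problem with optional inspection of Doval (2018).

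Fischer and Stocken (2001) and Ivanov (2010) show that a receiver of cheap talk may prefer a less informed sender. Bergemann and Pesendorfer (2007) show that an auctioneer prefers coarsely informed bidders. There the designer gains by pooling adjacent types. Our optimal signals also pool distant types, which a check later separates.

Nested pairs appear in Goldstein and Leitner (2018) and Guo and Shmaya (2019), and Kolotilin, Corrao and Wolitzky (2023) develop their general theory. Lemma 1 adapts the two-point decomposition and price functions used in that work. Yang (2024) finds a negative assortative pattern when persuading a receiver who can verify the state. In these papers the designed signal goes to the decision maker. Here it goes to an interested party and must be elicited.

## 2 The model

### 2.1 Preliminaries

There are $I\ge1$ agents. Their types $t_i$ are drawn independently from a distribution $F$ with mean $\mu$ and a positive density on $T=[\underline t,\bar t]$. We set $F=0$ below $T$ and $F=1$ above it. The principal has a reserve value $R\in\mathbb R$ and gains $t_i-R$ from allocating the good to agent $i$. Each agent maximizes his probability of receiving it.

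An *information* gives each agent $i$ a private signal $s_i$ in a standard Borel space. The pairs $(t_i,s_i)$ are independent across agents, and their distributions are public. *Full information* means $s_i=t_i$.

A check of agent $i$ costs $c>0$ and reveals $t_i$. All results remain true, with the same proofs, if it reveals $s_i$ as well.

### 2.2 Direct mechanisms

The principal commits to a mechanism. She collects messages, checks agents one at a time, and then allocates or retains the good. Each step may be random and may depend on everything she has seen. She can execute equilibrium strategies on the agents' behalf, so we consider mechanisms in which agents report signals and truth-telling is a Bayesian equilibrium.

Fix an agent, drop his index, and let the others be truthful. If he reports $m$, let

- $q(m)$ be the probability that he is checked;
- $x(m)$ be the probability that he receives the good and is not checked;
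- $p(m,t)$ be the probability that he receives the good when his type is $t$.

Neither $q(m)$ nor $x(m)$ depends on his true type or signal, since these cannot affect the procedure before he is checked. Call $\varphi:=\sup_m x(m)$ his *floor*.

We write $p$, $q$ and $x$ for the random variables $p(s,t)$, $q(s)$ and $x(s)$. Any report $m$ secures at least $x(m)$. Hence, almost surely,
$$x\le p\le x+q \qquad\text{and}\qquad x\le\varphi\le \mathbb E(p\mid s). \tag{1}$$

### 2.3 Mechanism design and information design

A *design* is an information together with an incentive compatible mechanism. We study
$$Y^{PO}:=\sup_{\text{designs}}\ \sum_{i=1}^I\mathbb E\big[p_i(t_i-R)-c\,q_i\big]. \tag{PO}$$
An information is *principal-optimal* if it is part of a design that attains $Y^{PO}$.

## 3 Benchmark optimal mechanism under full information

Define $t^*$ by $\int_{\underline t}^{t^*}F(y)\,dy=c$. Equivalently, $\mathbb E\max\{t,t^*\}-c=\mu$.

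**Proposition 1** (Ben-Porath, Dekel and Lipman, 2014). *Under full information, the following mechanism is optimal.*

1. *If $t^*-c\ge R$, choose any agent to be favored. He receives the good unchecked if no other agent reports more than $t^*$. Otherwise the highest report is checked, and wins if true.*
2. *If $t^*-c<R$, the highest report is checked if it is at least $R+c$, and wins if true. Otherwise the principal retains the good.*

By the definition of $t^*$, the principal's payoff is
$$Y^{FI}=\mathbb E\max\{R,\ t^*-c,\ t_1-c,\dots,t_I-c\}-R. \tag{FI}$$

## 4 Folded information

### 4.1 A lower bound on checking

Suppose a signal leaves two types possible, who win with probabilities $\varphi-d$ and $\varphi+e$. By (1), separating them takes a checking probability of at least $d+e$. The floor is met exactly when their posterior weights are $e/(d+e)$ and $d/(d+e)$. The next lemma says that a lower bound on checking need only be tested on such signals and on signals that reveal the type.

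**Lemma 1.** *Consider an agent with floor $\varphi$ in any design. Let $\chi:T\times[0,1]\to\mathbb R$ be bounded and measurable. Suppose that for all $t,t'\in T$:*

*(a) $\chi(t,\varphi+e)\le e$ for $0\le e\le1-\varphi$;*

*(b) $e\,\chi(t,\varphi-d)+d\,\chi(t',\varphi+e)\le(d+e)^2$ for $0<d\le\varphi$ and $0<e\le1-\varphi$.*

*Then $\mathbb E q\ge\mathbb E\chi(t,p)$.*

The inequality $4de\le(d+e)^2$ gives a useful special case.

**Lemma 2.** *Let $\gamma:T\to\mathbb R$ be measurable, with $\mathbb E\gamma(t)=0$, $\sup\gamma\le1$ and $\sup\gamma-\inf\gamma\le4$. Then*
$$Y^{PO}\le\mathbb E\max_i\big(t_i-c\gamma(t_i)-R\big)^+.$$

### 4.2 Folds

Let $P:T\to[0,1]$ be nondecreasing, and let $0\le\varphi\le\mathbb EP(t)$. The *$(P,\varphi)$-fold* is the signal
$$s=\Sigma(t):=\int_{\underline t}^{t}(P-\varphi)\,dF.$$
The function $\Sigma$ starts at zero and ends at a nonnegative value. It strictly decreases, is constant, and then strictly increases, where any of these pieces may be degenerate. Its level sets are therefore of three kinds:

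- The minimum level is an interval, possibly a point, called the *pool*. Changing $P$ at no more than two points, we take $P=\varphi$ on the pool.
- Each higher level $s\le0$ is a *pair* $\{\ell,h\}$ with $P(\ell)<\varphi<P(h)$. The pairs are nested around the pool.
- Each level $s>0$ is a *singleton*.

**Lemma 3.** *Under the $(P,\varphi)$-fold, $\mathbb E(P(t)\mid s)=\varphi$ on pairs. Suppose further that one of the following holds.*

1. *There is one agent.*
2. *There are $I\ge2$ agents, and $P$ is the interim winning probability of the rule that always selects the highest type, except that all types in some $[a,b]\subseteq T$ are tied and ties are broken uniformly. The number $\varphi$ is the value of $P$ on $[a,b]$.*

*If every agent receives the fold, some incentive compatible mechanism implements this allocation. Its checking probability is $0$ on the pool, $P(h)-P(\ell)$ on a pair $\{\ell,h\}$, and $P(h)-\varphi$ on a singleton $\{h\}$.*

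In the second case, the principal starts with the agent whose pair is widest. Because pairs are nested, he is either the best or the worst of those remaining. A check thus either ends the contest or eliminates him.

## 5 Principal-optimal information with a single agent

For $\varphi\in(0,1)$ and $\theta\in\mathbb R$, put $\sigma=\min\{\varphi,1-\varphi\}$ and define
$$\psi(\delta)=2|\delta|+\frac{\big((|\delta|-\sigma)^+\big)^2}{\sigma},\qquad \Pi(t)=\max_{-\varphi\le\delta\le1-\varphi}\big\{\delta(t-\theta)-c\,\psi(\delta)\big\},$$
$$W(\varphi,\theta)=\varphi(\mu-R)+\mathbb E\max\big\{\Pi(t),\ (1-\varphi)(t-R-c)\big\}.$$
To read $W$, start from a lottery that allocates with probability $\varphi$. The principal can reveal a type and raise his probability to one by checking him. Or she can shift his probability by $\delta$ inside a pair. Then $\psi(\delta)$ is his share of the checking, and $\theta$ is the price at which the partners trade probability.

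**Proposition 2.** *Let $I=1$. Then*
$$Y^{PO}=\max\Big\{Y^{FI},\ \sup_{0<\varphi<1}\min_{\theta}W(\varphi,\theta)\Big\}.$$
*If full information is not principal-optimal, there are $\varphi\in(0,1)$, $\theta\in\mathbb R$ and $\hat t\in T$ such that the $(P,\varphi)$-fold is principal-optimal, where*
$$P(t)=\begin{cases}1&\text{if }t>\hat t,\\ \varphi&\text{if }t\le\hat t\text{ and }|t-\theta|\le2c,\\ \varphi+\dfrac{\sigma(t-\theta)}{2c}\ \text{ truncated to }[0,1]&\text{otherwise.}\end{cases}$$
*The singletons of this fold are the types above $\hat t$.*

Under full information, the optimal allocation to a single agent is deterministic. Here it is a piecewise linear lottery. The next result shows when the difference matters.

**Proposition 3.** *Let $I=1$.*

1. *If $R\le\underline t+3c$ or $F(R-3c)\ge1/4$, full information is principal-optimal. In particular, if $F(R)>1/4$, it is principal-optimal for all sufficiently small $c$.*
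2. *If $0<F(R)<1/4$, then for all sufficiently small $c$ it is not principal-optimal.*

The saving can be large. Suppose one applicant in a hundred lies below $R$, and the principal wants to reject exactly those. Under full information she must check 99 percent of applicants. The fold in the proof of part 2 yields the same decisions while checking 19 percent.

## 6 Multiple agents

### 6.1 When full information is principal-optimal

When an agent is favored, the benchmark treats all types below $t^*$ alike. Only the length of this interval matters for our question.

**Proposition 4.** *Let $I\ge2$ and $t^*-c\ge R$. Full information is principal-optimal if and only if*
$$\min\{t^*,\bar t\}-\underline t\le4c. \tag{2}$$
*Condition (2) is sufficient also when $t^*-c<R$.*

Thus, when an agent is favored, no design improves on full information unless replacing a coin toss by a check does.

Since $c<(t^*-\underline t)F(t^*)$, condition (2) fails whenever $F(t^*)\le1/4$. The same inequality gives $t^*-c>\underline t$. So if $I\ge2$ and $R\le\underline t$, full information is suboptimal for every prior once $c$ is small enough.

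### 6.2 Two agents

Suppose (2) fails. Let $a$ be the smallest number in $T$ such that
$$\int_a^{a+4c}F(y)\,dy\ge c\qquad\text{or}\qquad F(a)+F(a+4c)\ge1. \tag{3}$$
Both inequalities fail at $\underline t$, and the second holds at $\bar t-4c$. Hence $\underline t<a\le\bar t-4c$. Set $b=a+4c$ and $\varphi=(F(a)+F(b))/2$.

**Proposition 5.** *Let $I=2$ and $R\le\underline t+3c$, and suppose (2) fails.*

1. *The signals*
$$s_i=\max\big\{|F(t_i)-\varphi|,\ F(b)-\varphi\big\}$$
*are principal-optimal. The good goes to the higher type, except that a coin is tossed if both types lie in $[a,b]$. The principal's payoff is*
$$Y^{PO}=\mathbb E\max\{t_1,t_2\}-R-\int_a^bF(y)\big(1-F(y)\big)\,dy.$$
2. *In every optimal design, an agent whose type is below $a$ almost surely has a posterior with two equally likely points, one below $a$ and one above $b$.*

Under these assumptions, $Y^{FI}$ is given by the same formula with $[\underline t,t^*]$ in place of $[a,b]$. Information design shortens the pooled interval to $4c$ and lifts it off the bottom of the type space. Together, Propositions 4 and 5 solve the two-agent problem whenever $R\le\underline t+3c$.

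**Example 1.** Let $I=2$, let $F$ be uniform on $[0,1]$, and let $R\le3c$. Full information is principal-optimal if and only if $c\ge1/8$.

For $c<1/8$, each agent learns and reports $\max\{|t_i-1/4|,\,2c\}$. Let $r$ be the larger report.

- If $r=2c$, a coin is tossed.
- If $2c<r\le1/4$, the sender of $r$ is checked. He wins if his type is $1/4+r$. Otherwise his rival wins unchecked.
- If $r>1/4$, the sender wins unchecked with probability $1/(1+4r)$. Otherwise he is checked, and wins if truthful.

Relative to observing types for free, the principal loses $\frac34c-\frac{16}3c^3$. Under full information she loses $c-\frac13(2c)^{3/2}$.

### 6.3 Selecting the best agent

Call a design *efficient* if it almost surely gives the good to the highest type. Under full information this forces all floors to zero, so the winner must always be checked.

For $I\ge2$ and $z\in(0,1]$, let $u(z)\ge0$ be the unique solution of $(u+z)^I-u^I=z$. Define
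$$K_I=I\int_0^1\big[(u(z)+z)^{I-1}-u(z)^{I-1}\big]\,dz,\qquad \kappa_I=1-\frac1I\left(\frac{I-1}{I\,K_I}\right)^{I-1}.$$

**Proposition 6.** *Let $I\ge2$.*

1. *For every $F$, the least expected number of checks in an efficient design is $\kappa_I$. A fold attains it.*
2. *If $R\le\underline t$, then as $c\to0$,*
$$Y^{PO}=\mathbb E\max_it_i-R-\kappa_I\,c+o(c),\qquad Y^{FI}=\mathbb E\max_it_i-R-c+o(c).$$

Direct integration gives $K_2=1$ and $K_3=8/\sqrt3-3$, so $\kappa_2=3/4$ and $\kappa_3\approx0.943$. Since $K_I\ge1$, as the proof shows, the saving is positive for every $I$ but vanishes as $I$ grows.

## 7 Concluding remarks

Whether a principal wants informed agents depends on what her checks reveal. When they reveal types, an agent's uncertainty about himself can serve as the lottery that keeps him truthful, and this lottery selects on merit.

Two questions remain. First, with multiple agents and a fixed $c$, we have not found the optimum outside the cases settled by Propositions 4 and 5. Second, we have treated only the principal's objective. Chen, Hu and Yang (2022) show that, with one agent, agent-optimal information is principal-worst. We do not know whether this survives when checks reveal types.

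## Appendix A: Proofs

We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

### Proof of Lemma 1

Condition on a signal at which (1) holds, so that $x$ and $q$ are constants. All expectations in this proof are conditional. Put $\delta=p-\varphi$ and $z=\chi(t,p)-q$. We show that $\mathbb Ez\le0$.

Where $\delta\ge0$, condition (a) and (1) give $\chi(t,p)\le\delta\le p-x\le q$, so $z\le0$. We are done unless $\Pr(\delta<0)>0$. In that case (1) gives $\mathbb E\delta^+\ge\mathbb E\delta^->0$.

Take an independent copy $(t',p')$ of $(t,p)$, with corresponding $\delta'$ and $z'$. On the event $\delta<0<\delta'$, write $d=-\delta$ and $e=\delta'$. Both $p$ and $p'$ lie in $[x,x+q]$, so $d+e\le q$. By (b),
$$ez+dz'\le(d+e)^2-q(d+e)\le0. \tag{4}$$
Since $z\le0$ where $\delta\ge0$,
$$\mathbb E\delta^+\,\mathbb Ez\ \le\ \mathbb E\delta^+\,\mathbb E[z;\delta<0]+\mathbb E\delta^-\,\mathbb E[z;\delta>0]\ =\ \mathbb E[ez+dz';\ \delta<0<\delta']\ \le\ 0. \tag{5}$$
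∎

### Proof of Lemma 2

For an agent with floor $\varphi$, take $\chi(t,p)=(p-\varphi)\gamma(t)$. Condition (a) holds because $\gamma\le1$. Condition (b) holds because
$$de\big(\gamma(t')-\gamma(t)\big)\le4de\le(d+e)^2.$$
Lemma 1 and $\mathbb E\gamma=0$ give $\mathbb Eq_i\ge\mathbb E[p_i\gamma(t_i)]$. The principal's payoff is therefore at most $\sum_i\mathbb E[p_i(t_i-c\gamma(t_i)-R)]$. The bound follows because at most one agent receives the good. ∎

### Proof of Lemma 3

Let $\hat t$ be the largest zero of $\Sigma$. For any bounded measurable $g$, a change of variables gives
$$\int_{\underline t}^{\hat t}g(\Sigma(t))\,(P(t)-\varphi)\,dF(t)=\int_{\Sigma(\underline t)}^{\Sigma(\hat t)}g(y)\,dy=0.$$
Hence $\mathbb E(P\mid s)=\varphi$ for almost every $s\le0$. We choose the version of the posteriors for which this holds at every pair.

It follows that truth-telling yields at least $\varphi$ in any mechanism that implements $P$. In the mechanisms below, a checked liar never wins and no report has $x(m)>\varphi$. They are therefore incentive compatible.

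**Case 1.** The principal proceeds as follows.

- After the pool, she allocates unchecked with probability $\varphi$.
- After a pair $\{\ell,h\}$, she allocates unchecked with probability $P(\ell)$ and checks with probability $P(h)-P(\ell)$.
- After a singleton $\{h\}$, she allocates unchecked with probability $\varphi$ and checks with probability $P(h)-\varphi$.

A checked agent wins if and only if his type is $h$.

**Case 2.** The pool is $[a,b]$, and $P=F^{I-1}$ outside it. Order the agents by reported signal, breaking ties arbitrarily.

If the highest report is a singleton $\{h\}$, its sender wins unchecked with probability $\varphi/P(h)$. Otherwise he is checked, and wins if his type is $h$.

If there is no singleton, repeat the following while at least two agents remain and the highest remaining report is a pair $\{\ell,h\}$: check its sender, give him the good if his type is $h$, and eliminate him otherwise. If this ends without a winner, allocate uniformly among the remaining agents without a check.

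A signal lower than that of a singleton $\{h\}$ comes from a type below $h$. A signal lower than that of a pair $\{\ell,h\}$ comes from a type in $(\ell,h)$. So truthful play almost surely produces the stated allocation.

Now let the other agents be truthful.

- An agent reporting $\{\ell,h\}$ wins unchecked exactly when all other types are below $\ell$, which has probability $P(\ell)<\varphi$. He is checked exactly when the highest other type is in $(\ell,h)$, which has probability $P(h)-P(\ell)$.
- An agent reporting $\{h\}$ comes first with probability $P(h)$, so $x=\varphi$ and $q=P(h)-\varphi$.
- An agent reporting the pool has $x=\varphi$ and $q=0$. ∎

### Proof of Proposition 2

**Step 1. An inequality.** For $0<d\le\varphi$ and $0<e\le1-\varphi$,
$$e\,\psi(d)+d\,\psi(e)\le(d+e)^2,\quad\text{with equality if }\min\{d,e\}=\sigma. \tag{6}$$
Indeed, $\min\{d,e\}\le\sigma$, and both sides are symmetric in $d$ and $e$, so suppose $d\le e$. The left side is then
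$$4de+\frac d\sigma\big((e-\sigma)^+\big)^2\le4de+(e-d)^2,$$
with equality if $d=\sigma$.

**Step 2. The upper bound.** Take a design with floor $\varphi$. If $\varphi=0$, then $p\le q$, and the payoff is at most $\mathbb E(t-R-c)^+$. If $\varphi=1$, then $p=1$, and the payoff is at most $\mu-R$. Both amounts are at most $Y^{FI}$.

If $0<\varphi<1$, fix any $\theta$ and put
$$g(t)=\max\{\Pi(t),(1-\varphi)(t-R-c)\},\qquad c\,\chi(t,\varphi+\delta)=\delta(t-R)-g(t).$$
Since $\Pi\ge0$, we have $e(t-R-c)\le g(t)$ for $0\le e\le1-\varphi$. This is condition (a). Since $g\ge\Pi$,
$$c\,\chi(t,\varphi+\delta)\le\delta(\theta-R)+c\,\psi(\delta).$$
The linear terms cancel in condition (b), which then follows from (6). By Lemma 1,
$$\mathbb E[p(t-R)-cq]\le\varphi(\mu-R)+\mathbb Eg(t)=W(\varphi,\theta).$$

**Step 3. Attainment for a given $\varphi\in(0,1)$.** The function $W(\varphi,\cdot)$ is convex and tends to infinity as $\theta\to\pm\infty$. Let $\theta$ minimize it.

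Let $\Delta(t)=0$ if $|t-\theta|\le2c$. Otherwise let $\Delta(t)$ be $\sigma(t-\theta)/(2c)$ truncated to $[-\varphi,1-\varphi]$. The function $\psi$ is even, and $\psi'(\delta)=2\max\{1,\delta/\sigma\}$ for $\delta>0$. So $\Delta(t)$ attains $\Pi(t)$, uniquely unless $|t-\theta|=2c$. Except at those two points,
$$\partial\Pi/\partial t=-\partial\Pi/\partial\theta=\Delta(t).$$

As $\Delta\le1-\varphi$, the difference $(1-\varphi)(t-R-c)-\Pi(t)$ is nondecreasing. Choose $t'\le t''$ in $T$ so that it is negative on $[\underline t,t')$, zero on $(t',t'')$ and positive on $(t'',\bar t]$. On $(t',t'')$ we have $\Delta=1-\varphi>0$ almost everywhere.

By dominated convergence, the right and left derivatives of $W$ in $\theta$ are $-\int_{\underline t}^{t'}\Delta\,dF$ and $-\int_{\underline t}^{t''}\Delta\,dF$. At a minimizer the first is nonnegative and the second is nonpositive. Hence some $\hat t\in[t',t'']$ satisfies
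$$\int_{\underline t}^{\hat t}\Delta\,dF=0. \tag{7}$$

Let $P=\varphi+\Delta$ up to $\hat t$, and $P=1$ above. This is the nondecreasing function in the statement. By (7), $\mathbb EP\ge\varphi$ and the singletons are the types above $\hat t$. Apply Lemma 3.

In any pair, $d=\varphi-P(\ell)$ and $e=P(h)-\varphi$ are both at least $\sigma$, so $\min\{d,e\}=\sigma$. By (6), the checking probability $d+e$ equals $\mathbb E(\psi(\Delta)\mid s)$. The payoff is therefore
$$\varphi(\mu-R)+\int_{\underline t}^{\hat t}\big[\Delta(t)\,(t-R)-c\,\psi(\Delta(t))\big]dF+\int_{\hat t}^{\bar t}(1-\varphi)(t-R-c)\,dF.$$
By (7), we may replace $R$ by $\theta$ in the first integral. The payoff thus equals $W(\varphi,\theta)$. Steps 2 and 3 prove the formula for $Y^{PO}$.

**Step 4. An optimal $\varphi$.** The function $\varphi\mapsto\min_\theta W(\varphi,\theta)$ is an infimum of continuous functions, so it is upper semicontinuous on $(0,1)$.

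Since $\psi(\delta)\ge\delta^2/\sigma$, at $\theta=R$ we have $0\le\Pi(t)\le\sigma(t-R)^2/(4c)$. So $W(\varphi,R)$ tends to $\mathbb E(t-R-c)^+$ as $\varphi\to0$, and to $\mu-R$ as $\varphi\to1$. Both limits are at most $Y^{FI}$. If the supremum exceeds $Y^{FI}$, it is therefore attained. ∎

### Proof of Proposition 3

**Part 1.** Let $\beta(t)=\min\{4,(R+c-t)^+/c\}$.

If $\mathbb E\beta\ge1$, apply Lemma 2 with $\gamma=1-\beta/\mathbb E\beta$. Then
$$t-c\gamma(t)\le t-c+c\beta(t)\le\max\{t-c,R\},$$
so $Y^{PO}\le\mathbb E(t-R-c)^+\le Y^{FI}$. This covers the case $F(R-3c)\ge1/4$.

If $\mathbb E\beta<1$ and $R\le\underline t+3c$, take $\gamma=\mathbb E\beta-\beta$. The cap in $\beta$ does not bind, so $t-c\gamma(t)\ge t-c+c\beta(t)\ge R$. Lemma 2 gives $Y^{PO}\le\mu-R\le Y^{FI}$.

**Part 2.** Let $\rho=F(R)$, $P=\mathbf 1\{t>R\}$ and $\varphi=1-\sqrt\rho\le\mathbb EP$. In the mechanism of Lemma 3, pairs have total mass $\rho/(1-\varphi)=\sqrt\rho$ and are always checked. Singletons are checked with probability $\sqrt\rho$. The payoff is
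$$\mathbb E(t-R)^+-c\,(2\sqrt\rho-\rho).$$
For small $c$ we have $t^*-c<R$, because $t^*\to\underline t<R$. Hence
$$Y^{FI}=\mathbb E(t-R-c)^+=\mathbb E(t-R)^+-c\,(1-\rho)+o(c).$$
Since $2\sqrt\rho<1$, the fold does strictly better for small $c$. ∎

### Proof of Proposition 4

If (2) holds, $\gamma(t)=1-(t^*-t)^+/c$ satisfies the conditions of Lemma 2. As $t-c\gamma(t)=\max\{t,t^*\}-c$, the bound equals $Y^{FI}$, whatever $R$ is.

Now suppose $t^*-c\ge R$ and (2) fails. Start from the optimal full-information mechanism that favors agent 1 or agent 2 according to a fair coin tossed after the reports. Each of these two wins unchecked with probability $\pi=F(t^*)^{I-1}/2$, whatever he reports.

Choose closed intervals $T_L,T_H\subseteq[\underline t,\min\{t^*,\bar t\}]$ of equal positive probability, with $\min T_H-\max T_L>4c$. Merge agent 1's types in $T_L\cup T_H$ into one signal, and leave all other information full.

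Treat the merged report like any report below $t^*$, with one exception. If all other reports are at most $t^*$, check agent 1. Give him the good if $t_1\in T_H$, and otherwise give it to agent 2 unchecked.

For the other agents, the check acts exactly like the coin, so their incentives are unchanged. Agent 1 obtains $\pi$ from reporting the merged signal truthfully, and nothing from reporting it falsely. His other truthful reports yield at least $\pi$, and his other false reports yield $\pi$. The mechanism is therefore incentive compatible.

The outcome changes only in the exceptional event, which has positive probability. Conditional on that event, agent 2 still wins with probability $1/2$, independently of his type. The principal's conditional gain is
$$\tfrac12\mathbb E(t\mid T_H)-c-\tfrac14\big[\mathbb E(t\mid T_L)+\mathbb E(t\mid T_H)\big]=\tfrac14\big[\mathbb E(t\mid T_H)-\mathbb E(t\mid T_L)\big]-c>0.$$
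∎

### Proof of Proposition 5

**Part 1.** Let $k=\frac1c\int_a^bF(y)\,dy$. By continuity and the minimality of $a$ in (3), we have $k\le1$ and $\varphi\le1/2$, and at least one of these is an equality. Put
$$\gamma(t)=k-\min\{4,(b-t)^+/c\},\qquad w(t)=t-c\gamma(t).$$
Since $\mathbb E\min\{4c,(b-t)^+\}=\int_a^bF$, Lemma 2 applies. The function $w$ is constant on $[a,b]$ and strictly increasing elsewhere. Also $w(\underline t)=\underline t+(4-k)c\ge R$. Hence
$$Y^{PO}\le\mathbb E\,w(\max\{t_1,t_2\})-R=\mathbb E\max\{t_1,t_2\}-R-\int_a^bF+\int_a^bF^2. \tag{8}$$

The stated allocation has $P=\varphi$ on $[a,b]$ and $P=F$ elsewhere. Since $\varphi\le1/2=\mathbb EP$, Lemma 3 implements it. The fold is equivalent to the stated signal, because $\Sigma(t_i)=(s_i^2-\varphi^2)/2$.

We verify that $q=\mathbb E[(P-\varphi)\gamma\mid s]$ for each kind of signal.

- On the pool, both sides are zero.
- A pair consists of the equally likely quantiles $\varphi-d$ and $\varphi+d$, so $q=2d$. The right side is $\frac12d(4-k)+\frac12dk=2d$.
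- Singletons exist only if $\varphi<1/2$. Then $\gamma=k=1$ at a singleton, and both sides equal $P-\varphi$.

So the payoff is $\sum_i\mathbb E[p_i(w(t_i)-R)]$. The winner always has the highest $w$, so (8) is attained.

**Part 2.** In an optimal design, every inequality in the proof of Lemma 2 is an equality. In particular, the winner almost surely has the highest $w$, so $p=F(t)$ almost surely outside $[a,b]$.

Fix an agent with floor $\varphi_i$, and use the notation of the proof of Lemma 1, with $\delta=p-\varphi_i$ and $z=\delta\gamma(t)-q$. Optimality requires $\mathbb E(z\mid s)=0$ almost surely. We may ignore the null event that $t\in\{a,b\}$ or $F(t)=\varphi_i$.

Condition on a signal that gives positive probability to types below $a$. If $\delta\ge0$ almost surely, then $z\le0$ almost surely. Moreover $z<0$ below $a$, where $\delta>0$ and $\gamma<0$. This contradicts $\mathbb Ez=0$.

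So (5) applies and holds with equality. Almost surely on $\{\delta<0<\delta'\}$, there is then equality throughout
$$de\big(\gamma(t')-\gamma(t)\big)\le4de\le(d+e)^2\le q(d+e).$$
This forces $t<a$, $t'>b$ and $d=e=q/2>0$. Thus $F(t)=\varphi_i-q/2$ and $F(t')=\varphi_i+q/2$.

Finally, $z=-q<0$ where $\delta=0$, and $z=(k/2-1)q<0$ where $\delta>0$. Equality in the first step of (5) therefore requires $\Pr(\delta=0)=0$ and $\mathbb E\delta^+=\mathbb E\delta^-$. So the two points carry all the probability and are equally likely. ∎

### Proof of Proposition 6

Let $P=F^{I-1}$.

**Step 1. The cost of a fold.** For $\varphi\in(0,1/I]$, apply Lemma 3 with the one-point pool at which $P=\varphi$. This design is efficient. Let $N(\varphi)$ be its expected number of checks, and put $M=(I\varphi)^{1/(I-1)}\in(0,1]$.

At quantile $\xi$ the signal is $\xi^I/I-\varphi\xi$. The quantiles above $M$ are therefore singletons, and they contribute
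$$I\int_M^1(\xi^{I-1}-\varphi)\,d\xi=1-M^{I-1}$$
checks. Quantiles $u<v\le M$ are paired when
$$v^I-u^I=M^{I-1}(v-u). \tag{9}$$

When $M=1$, nestedness makes the width $v-u$ of an agent's pair uniform on $[0,1]$, so $N(1/I)=K_I$. That mechanism almost surely checks someone, so $K_I\ge1$. By (9), the pairs for general $M$ are those for $M=1$ multiplied by $M$. Hence
$$N(\varphi)=1-M^{I-1}+K_IM^I.$$
This is minimized at $M=(I-1)/(IK_I)<1$, with value $\kappa_I$.

**Step 2. A matching lower bound.** Fix $\varphi\in(0,1/I]$. For a pair $(u,v)$, write $d=\varphi-u^{I-1}$ and $e=v^{I-1}-\varphi$. Pairing defines a continuous increasing bijection $d=D(e)$ from $(0,\bar e]$ onto $(0,\varphi]$, where $\bar e=(I-1)\varphi$.

By (9), $\varphi$ is the average of the convex function $\xi^{I-1}$ over $[u,v]$. It is therefore at most $(u^{I-1}+v^{I-1})/2$, which says that $D(e)\le e$.

As the pair shrinks, the error bound for the trapezoid rule gives $e-d=O((v-u)^2)$. Meanwhile $(e+d)/(v-u)$ has a positive limit. So $e-D(e)=O(e^2)$ as $e\to0$.

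Let $C(d,e)=1+d/e+e/d$. Its derivative in $e$ is
$$C_2(d,e)=\frac1d-\frac d{e^2}=\frac{(e-d)(e+d)}{d\,e^2}.$$
This is decreasing in $d$ and nonnegative for $d\le e$. By the estimate above, $C_2(D(e),e)$ and $C(D(e),e)$ are bounded. Define
$$B(e)=\int_{\min\{e,\bar e\}}^{\bar e}C_2(D(y),y)\,dy\ \ge0,\qquad A(d)=\min_{e>0}\{C(d,e)+B(e)\}.$$

The minimum is attained at $e=D^{-1}(d)$. To see this, note that for $e<\bar e$ the derivative of the minimand is $C_2(d,e)-C_2(D(e),e)$, which has the sign of $D(e)-d$. For $e>\bar e$ it is $C_2(d,e)\ge0$. In particular, $A$ and $B$ are continuous and bounded.

Define a continuous function of $p\ge0$ by
$$\chi_\varphi(\varphi-d)=d\,A(d),\qquad\chi_\varphi(\varphi)=0,\qquad\chi_\varphi(\varphi+e)=e\,(1-B(e)).$$
Condition (a) of Lemma 1 holds for all $e\ge0$, with equality at singletons. Condition (b) holds for all $e>0$, because
$$de\,[A(d)+1-B(e)]\le de\,[C(d,e)+1]=(d+e)^2,$$
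with equality at pairs. These equalities give $\mathbb E\chi_\varphi(P(t))=N(\varphi)/I$.

For $\varphi=0$, put $\chi_0(p)=p$ and $N(0)=1$. Conditions (a) and (b) and the last identity then hold as well.

In an efficient design, each agent has $p=P(t)$ almost surely. By (1), his floor satisfies $\varphi\le\mathbb EP=1/I$. Lemma 1 gives $\mathbb Eq\ge N(\varphi)/I\ge\kappa_I/I$. Summing over agents proves part 1.

**Step 3. Small checking costs.** Let $R\le\underline t$. By (FI),
$$Y^{FI}=\mathbb E\max_it_i-R-c+\int_{\underline t}^{t^*}F(y)^I\,dy,$$
and the integral is at most $c\,F(t^*)^{I-1}=o(c)$. Part 1 gives $Y^{PO}\ge\mathbb E\max_it_i-R-\kappa_Ic$. It remains to prove the matching upper bound.

The construction in Step 2 is homogeneous. That is, $\chi_\varphi(p)=\varphi\,\bar\chi(p/\varphi)$ for a single continuous function $\bar\chi$, with $\bar\chi(r)=r-1$ for $r\ge I$. Use this formula for all $\varphi\in(0,1]$. Conditions (a) and (b) are preserved by scaling. Since $\bar\chi(r)-r$ is bounded, $(\varphi,p)\mapsto\chi_\varphi(p)$ is continuous on $[0,1]^2$.

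Take $c_n\to0$ and designs whose payoffs are within $c_n^2$ of $Y^{PO}$. Their expected loss from misallocation tends to zero. Whenever the highest type does not win, this loss is at least the gap between the two highest types, which is almost surely positive. So the probability of misallocation tends to zero, and $\mathbb E|p_i^n-P(t_i)|\to0$ for each $i$.

Consider any subsequence along which agent $i$'s floor converges. Its limit $\varphi$ is at most $\lim\mathbb Ep_i^n=1/I$. By Lemma 1 and continuity,
$$\liminf_n\mathbb Eq_i^n\ge\mathbb E\chi_\varphi(P(t_i))\ge\kappa_I/I.$$
As floors lie in a compact set, this bound holds along the whole sequence. The payoffs are therefore at most $\mathbb E\max_it_i-R-\kappa_Ic_n+o(c_n)$. ∎
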